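# Exact Linear Invertibility in RNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden state of a randomly initialized ReLU recurrent neural network (RNN) remembers its input. Panigrahi and Goyal showed that a linear map recovers a suitably normalized sequence up to a small error, provided the number of neurons is a very large polynomial. We ask whether the error can be zero. It can, for all sequences at once, even though a constant fraction of the neurons act nonlinearly. For high-dimensional tokens we find the sharp threshold in the width and the input scale, and we compute the norm of the best exact decoder. Past the threshold, every linear decoder has constant worst-case error. The main idea is that a neuron which switches on and off uses up exactly as much memory as one more input coordinate. Without normalization, we show that two neurons per input coordinate are asymptotically necessary and sufficient for the hidden state to determine a given sequence.

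## 1 Introduction

An Elman RNN [1] reads tokens $x_1,\dots,x_L\in\mathbb R^d$ one at a time and keeps only a hidden state $h_\ell\in\mathbb R^m$. Anything it computes about the sequence has to pass through this state, so one would like to know when the sequence can be read back from $h_L$. For linear RNNs this is well understood: about $Ld$ neurons allow exact recovery by a linear map [2, 3, 4]. A ReLU RNN discards about half of its coordinates at every step. Which half it discards depends on the input, and the same weights are reused across time.

Several lines of work concern the nonlinear case. For some activations the memory capacity equals that of the linear network once the input is small enough [5]. A hand-designed shift register with an invertible activation can be decoded exactly [6]. For feedforward ReLU networks with independent layers, injectivity and its stability have been studied in detail [7, 8, 9, 10]. The inverse maps there are nonlinear; for example, [11] inverts one layer on a ball by choosing among many local left inverses.

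Panigrahi and Goyal [12] proved that a single linear map approximately inverts a random ReLU RNN, and built their learning theorem on this fact. Following [13], they put a start token in front of the sequence and shrink the other tokens to norm $\varepsilon_x$. Their error per coordinate is
$$O\big(L^4\rho^{11}m^{-1/12}+\rho^2L^{11/6}\varepsilon_x^{5/3}\big),\qquad \rho\ge L\log m.$$
This is smaller than the tokens only when $\varepsilon_x\lesssim L^{-23/4}$ and $m\gtrsim L^{180}\varepsilon_x^{-12}$. The learning guarantee of [14] allows a larger input scale, but it uses kernels and does not invert the hidden state.

The second error term does not decrease with the width. It comes from neurons whose activation depends on the input, and a fixed linear map cannot adapt to them. It is therefore natural to ask whether some error is unavoidable. We have not found this question in the literature. Stated informally, the answer is:

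> For large $d$ and $L$, one linear map recovers every sequence of tokens of norm at most $\varepsilon$ from the hidden state with **zero error** precisely when
> $$\frac{2Ld}{m}+\sqrt{\frac2\pi}\;\varepsilon L^2\sqrt d<1 .$$

The first term is the share of the memory taken by the tokens. The second is the share taken by the nonlinearity.

## 2 Preliminaries

We write $\sigma(t)=\max(t,0)$ and apply it to vectors coordinatewise. The standard normal distribution function is $\Phi$, and $\psi(t):=2\Phi(t)-1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

For a matrix $T$, let $T^\dagger$ be its pseudoinverse and $s_{\min}(T):=\min_{\|s\|=1}\|Ts\|$. The coordinate projection onto a set $O$ is $P_O$. A *Gaussian matrix* always has i.i.d. $N(0,2/m)$ entries. An event holds *w.h.p.* if its probability tends to $1$ as $m\to\infty$. The letters $C,c$ denote positive constants that may change from line to line.

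## 3 Problem Formulation

### 3.1 RNNs

**Definition 3.1 (RNN).** Let $M=[W,A,A']$ with $W\in\mathbb R^{m\times m}$, $A\in\mathbb R^{m\times d}$ and $A'\in\mathbb R^{m\times2}$. Fix a scale $\varepsilon>0$ and vectors $b_0,\dots,b_L\in\mathbb R^2$. On input $x=(x_1,\dots,x_L)$ the RNN computes
$$z_0=(0,0,b_0),\qquad z_\ell=(h_{\ell-1},\varepsilon x_\ell,b_\ell),\qquad g_\ell=Mz_\ell,\qquad h_\ell=\sigma(g_\ell).$$
It is *at random initialization* if $M$ is a Gaussian matrix.

**Definition 3.2 (Normalized input).** The input is *normalized* if $\|b_0\|=1$ and $\|b_\ell\|\le\varepsilon$ for $\ell\ge1$. We write $\mathcal X$ for the set of sequences with all $\|x_\ell\|\le1$.

The normalized sequences of [12] are the case $\|x_\ell\|=1$, $\varepsilon=\frac{\sqrt3}2\varepsilon_x$, $b_0=(0,1)$ and $b_\ell=(\varepsilon_x/2,0)$. Our $L$ and $d$ count only free tokens and free coordinates. Our $h_L$ is the state just before their end token, which is the state decoded in their learning proof.

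### 3.2 Decoders

**Definition 3.3 (Decoder).** A *linear decoder* for token $j$ is a matrix $V\in\mathbb R^{d\times m}$ together with an offset $\omega\in\mathbb R^d$. Both may depend on $M$. Its *error* is
$$\sup_{x\in\mathcal X}\ \varepsilon^{-1}\,\|Vh_L(x)+\omega-\varepsilon x_j\| .$$
A decoder with error $0$ is *exact*. The RNN is *exactly invertible* if every token has an exact decoder.

### 3.3 RNNs are exactly invertible

**Theorem 3.4 (Main).** Fix $L\ge1$ and $\alpha,\beta>0$. Consider an RNN at random initialization with normalized input, where $m\to\infty$, $d/m\to\alpha$ and $\varepsilon\sqrt d\to\beta$. Put
$$f_\ell:=1-\psi(\beta\ell)-2\alpha\ell-2\sum_{k<\ell}\psi(\beta k).$$
There is $c=c(L,\alpha,\beta)>0$ such that the following hold.

1. If $f_L>0$, the RNN is exactly invertible w.h.p. Moreover, for every token $j$,
$$\min_{(V,\omega)\text{ exact}}\ \frac1d\|V\|_F^2\ \longrightarrow\ \prod_{\ell=j}^L\frac1{f_\ell}\qquad\text{in probability.}$$
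2. If $f_L<0$, then w.h.p. every linear decoder for every token has error at least $c$, whatever its norm.
3. If $2\alpha L<1$, then w.h.p. $\|h_L(x)-h_L(x')\|\ge c\,\varepsilon\|x-x'\|$ for all $x,x'\in\mathcal X$.

All three statements remain true if $\mathcal X$ is restricted to tokens of norm exactly $1$.

Expanding $\psi$ gives
$$f_\ell=1-2\alpha\ell-\sqrt{2/\pi}\,\beta\ell^2+O(\beta^3\ell^4),$$
with a nonnegative remainder. So in this limit the condition in the introduction is sufficient for every $L$, and necessary up to $O(L^{-2})$. The product in part 1 stays bounded as $L$ grows exactly when $\alpha L^2+\beta L^3=O(1)$. Part 3 shows that once $m>2Ld$, a failure of linear decoding is not a loss of information.

The threshold comes from a counting rule that holds at every size and for almost all weights. Call neuron $i$ *always on* at step $\ell$ if $g_{\ell,i}\ge0$ on $\mathcal X$. Call it *switching* at step $\ell$ if $g_{\ell,i}$ takes both positive and negative values on $\mathcal X$.

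**Theorem 3.5 (Counting rule).** Let $d\ge2$. For Lebesgue-almost every $(W,A)$, and all $A'$, $\varepsilon$ and $b_0,\dots,b_L$, the RNN is exactly invertible if and only if for every $\ell\in[L]$,
$$\#\{\text{always on at step }\ell\}\ \ge\ \ell d+\sum_{1\le k<\ell}\#\{\text{switching at step }k\}.$$

The next theorem covers all lengths and dimensions, as in [12].

**Theorem 3.6 (Any length).** There are absolute constants $C,c$ with the following property. Consider an RNN at random initialization with normalized input, and let $\varrho:=\sqrt{Ld+\log m}$.

1. If $m\ge CL^4d$ and $\varepsilon\le cL^{-3/2}/\varrho$, the RNN is exactly invertible with probability at least $1-1/m$.
2. If moreover $m\ge CL^8$ and $\varepsilon\le cL^{-7/2}/\varrho$, then with the same probability the whole sequence has an exact decoder of operator norm at most $2$.

For $\log m\le Ld$, the first bound on $\varepsilon$ has order $L^{-2}d^{-1/2}$. Theorem 3.4 shows that this order cannot be improved.

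Finally, we drop the normalization and allow any decoder. One may take $\varepsilon=1$ and all $b_\ell=0$ below.

**Theorem 3.7 (No normalization).** There are absolute constants $C,c$ with the following property. Let $0<\delta<1$ and $d\ge C/\delta^2$, and let $L$, $\varepsilon$ and the $b_\ell$ be arbitrary. Fix a sequence $x$ of nonzero tokens. With probability at least $1-e^{-c\delta^2m}$ over the initialization:

1. If $m\ge(2+\delta)Ld$, no other $x'\in(\mathbb R^d)^L$ has $h_L(x')=h_L(x)$.
2. If $m\le(2-\delta)Ld$, infinitely many do.

## 4 Proof Sketch

The argument has four steps. We carry out the first two here and the others in the appendix.

1. *Lifting.* We regard the output of each switching neuron as an extra, unknown input. This makes the RNN linear.
2. *Counting.* The lifted network is injective when it has enough always-on neurons at each step, despite the sharing of weights.
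3. *Locating the switching neurons.* At initialization they are essentially the neurons whose pre-activation on the zero sequence lies within $\beta\ell$ standard deviations of $0$.
4. *Switching one neuron at a time.* We construct inputs that flip one prescribed neuron and no other. A good decoder must therefore cancel the extra inputs separately.

Step 1 borrows the idea of unknown inputs from control theory [15]. Step 2 is related to generic rank results for structured linear systems [16]. Comparison with a fixed base sequence is used in [12, 13].

### 4.1 Lifted network

A *mask system* consists of disjoint sets $O_\ell,K_\ell\subset[m]$ for each $\ell\in[L]$. Its *sources* are the $Ld$ token coordinates and the pairs $(\ell,i)$ with $i\in K_\ell$. A source vector is $s=(v_1,\dots,v_L,u_1,\dots,u_L)$, with $v_\ell\in\mathbb R^d$ and $u_\ell$ supported on $K_\ell$. Define
$$y_0=0,\qquad y_\ell=P_{O_\ell}(Wy_{\ell-1}+Av_\ell)+u_\ell,\qquad Ts:=y_L,\qquad E_js:=v_j .$$

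The coordinates of token $\ell$ *enter* at step $\ell$, and the source $(\ell,i)$ enters at step $\ell+1$. For a set $R$ of sources, $T_R$ is the corresponding set of columns of $T$, and $r_\ell(R)$ counts the members of $R$ that enter by step $\ell$. For the set of all sources this count is
$$r_\ell:=\ell d+\sum_{k<\ell}|K_k|.$$

Suppose that on two inputs $x,x'$ and at every step, $g_\ell\ge0$ on $O_\ell$ and $g_\ell\le0$ outside $O_\ell\cup K_\ell$. Induction on $\ell$ gives
$$h_L(x)-h_L(x')=T\big(\varepsilon(x-x'),u\big),\qquad u_\ell=P_{K_\ell}\big(h_\ell(x)-h_\ell(x')\big).\tag{1}$$
If these sign conditions hold on all of $\mathcal X$ and $T$ is injective, then
$$V=E_jT^\dagger,\qquad\omega=-Vh_L(0)\tag{2}$$
is an exact decoder.

### 4.2 Weight sharing costs no rank

**Lemma 4.1.** For almost every $(W,A)$ the following holds for all mask systems and all sets $R$ of sources. If $r_\ell(R)\le|O_\ell|$ for every $\ell\in[L]$, then $T_R$ is injective.

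*Proof.* There are finitely many cases, so it suffices to show in each that some maximal minor is a nonzero polynomial. The sources $(L,i)$ occupy rows of their own and can be dropped.

Let $I_\ell$ be the set of columns of $G=[W,A]$ through which members of $R$ enter at step $\ell$. It is disjoint from $O_{\ell-1}$, where $O_0=\emptyset$. The map $T^{(\ell)}$ from the sources that have entered to $P_{O_\ell}y_\ell$ satisfies
$$T^{(\ell)}=G[O_\ell,\,O_{\ell-1}\cup I_\ell]\,\big(T^{(\ell-1)}\oplus I\big).$$
Let $S_L$ consist of the $r_L(R)$ smallest elements of $O_L$. By the Cauchy–Binet formula, the minor of $T^{(L)}$ on these rows is
$$\sum_{S_1,\dots,S_{L-1}}\pm\prod_{\ell=1}^L\det G[S_\ell,\,S_{\ell-1}\cup I_\ell],$$
where $S_\ell\subset O_\ell$, $|S_\ell|=r_\ell(R)$ and $S_0=\emptyset$.

Take a matrix $G$ whose minors are all nonzero, and multiply its $i$-th row by $t^i$. Each term is multiplied by $t$ raised to the power $\sum_\ell\sum_{i\in S_\ell}i$. Exactly one term has the lowest power: the one in which every $S_\ell$ consists of the smallest elements of $O_\ell$. So the sum is nonzero for small $t>0$. ∎

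*Proof of Theorem 3.5.* Let $O_\ell$ and $K_\ell$ be the always-on and switching neurons. Sufficiency follows from Lemma 4.1 and (2).

For necessity, we may assume that the rows of $A$ are nonzero and pairwise non-parallel. We claim that the constant $1$, the token coordinates and the functions $\sigma(g_{\ell,i})$ with $i\in K_\ell$ are linearly independent on $\mathcal X$.

A nontrivial relation must involve a neuron. Choose one, $(\ell,i)$, with $\ell$ maximal. The function $g_{\ell,i}$ has a zero in the interior of $\mathcal X$. Freeze all tokens but $x_\ell$ at that point. The relation now says that a combination of the functions $\sigma(\varepsilon\langle A_{i'},x_\ell\rangle+\mathrm{const})$ is affine in $x_\ell$. As $d\ge2$, some nearby point lies on the $i$-th hyperplane and on no other. The combination is not differentiable there. This contradiction proves the claim.

By the claim and (1), an exact decoder for the first token satisfies $VT=E_1$. Suppose $\ell$ is the first step with $r_\ell>|O_\ell|$. Choose a coordinate $q$ of the first token, and a set $R$ of $|O_\ell|$ other sources that enter by step $\ell$. By Lemma 4.1 for the first $\ell$ steps, these sources span $\mathbb R^{O_\ell}$ at step $\ell$. Some combination of them therefore cancels the source $q$. This gives $s$ with $Ts=0$ and $E_1s\ne0$, contradicting $VT=E_1$. ∎

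### 4.3 The rest of the proof

At initialization, a fraction $\psi(\beta\ell)$ of the neurons switch at step $\ell$, and half of the others are always on. Thus $f_\ell$ is the limit of $\frac2m(|O_\ell|-r_\ell)$, the fraction of the memory that is still free.

If the weights were resampled at each step, then step $\ell$ would multiply the squared distance between one source and the span of the others by about $f_\ell$. Lemma C.1 shows that shared weights give the same average inverse squared distance. Lemma C.2 constructs the inputs of step 4, which give the lower bounds on both the norm and the error.

## 5 On concept classes

The concept class of [12] consists of functions $\sum_{r\le p}c_r\phi_r(\langle w_r,x\rangle)$ of the whole sequence. In an exactly invertible RNN, each $\langle w_r,x\rangle$ is an affine function of $h_L$. Every concept is then *equal* to a network with the same $p$ activations applied to the hidden state. The $\phi_r$ need not be smooth or even continuous.

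The experiments of [12] fit the decoder by least squares. In an exactly invertible RNN, an affine least-squares fit to $N$ samples from any distribution on $\mathcal X$ returns a fresh sequence exactly, with probability at least $1-\frac{m+1}{N+1}$. Indeed, the fit has zero residual, so it agrees with an exact decoder on the affine hull of the training states. Among $N+1$ points of $\mathbb R^m$, at most $m+1$ lie outside the affine hull of the others. The bound follows by exchangeability.

## 6 Limitations and Conclusions

We determined when a random ReLU RNN can be inverted exactly by a linear map, and how large that map must be. Conceptually, tokens and switching neurons compete for the same $m/2$ dimensions of memory.

The results have three main limitations. (1) The sharp constants are proved for fixed $L$ as $d\to\infty$. For general $L$ and $d$, Theorem 3.6 gives the right order of $\varepsilon$ but asks for width of order $L^4d$. (2) The lower bound on the error is for the worst case and says nothing about average error. (3) Theorem 3.7 treats one sequence at a time, or exponentially many by a union bound, and gives no efficient algorithm. We do not know whether $O(Ld)$ neurons make the RNN injective on all unnormalized sequences simultaneously.

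---

# Appendix

Section A collects facts about Gaussian matrices, and Section B applies them to the RNN. Section C proves Theorem 3.4. Section D proves Theorems 3.6 and 3.7.

## A Further Preliminaries

We use three standard facts without further mention [17].

- For $k\ge n$, the singular values of a $k\times n$ Gaussian matrix lie within $\sqrt{2/m}\,(\sqrt n+t)$ of $\sqrt{2k/m}$, except with probability $2e^{-t^2/2}$.
- For $t\le1$, the unit sphere and the unit ball of $\mathbb R^n$ have $t$-nets of size at most $(3/t)^n$.
- The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $\frac14$-net of the sphere.

The following conditioning device was used for RNNs in [18].

**Fact A.1 (Adaptive queries).** Let $M$ be an $m\times N$ Gaussian matrix. Suppose $n\le N$ vectors are multiplied by $M$ in turn, each being a function of the earlier products. Let $U\in\mathbb R^{N\times n}$ be their Gram–Schmidt basis, extended by a fixed rule whenever a vector is dependent. Then $\Xi:=MU$ is an $m\times n$ Gaussian matrix, and
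$$M=\Xi U^\top+\tilde M(I-UU^\top)$$
for a Gaussian matrix $\tilde M$ independent of $(\Xi,U)$. In particular, every $z$ in the span of the queries satisfies $Mz=\Xi\zeta$, where $\zeta=U^\top z$ and $\|\zeta\|=\|z\|$.

This follows by induction: given the earlier products, $M$ is still Gaussian on the orthogonal complement of the earlier queries.

**Lemma A.2.** Let $\Xi$ be an $m\times n$ Gaussian matrix with $n\le m$ and $m\ge2$, and let $0<\eta<1$.

(a) Except with probability $e^{Cn-c\eta^2m}$, for all unit $\zeta$ and all real $t$,
$$\Big|\tfrac1m\#\{i:\sqrt{m/2}\,(\Xi\zeta)_i\le t\}-\Phi(t)\Big|\le\eta .$$

(b) Except with probability $m^{Cn}e^{-c\eta^2m}$, for all unit $\zeta'$ and all $\zeta$ such that $\Xi\zeta$ has no zero entry,
$$\Big|\sum_{i:(\Xi\zeta)_i>0}(\Xi\zeta')_i^2-1\Big|\le\eta .$$
On this event the map $\zeta\mapsto\sigma(\Xi\zeta)$ is $\sqrt{1+\eta}$-Lipschitz, and $\|\sigma(\Xi\zeta)\|^2\ge(1-\eta)\|\zeta\|^2$ for all $\zeta$.

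(c) For $O\subset[m]$, $B\ge1$ and $0<t<1$,
$$\Pr\big[s_{\min}(P_O\Xi)\le t,\ \|\Xi\|\le B\big]\le(CB)^m\,t^{|O|-n}.$$

Part (b) is a form of the weight distribution condition of [19].

*Proof.* (a) This is the VC bound for half-spaces [17, Section 8.3] combined with the bounded differences inequality.

(b) The sum is half of $\|\Xi\zeta'\|^2+\sum_i\operatorname{sign}((\Xi\zeta)_i)(\Xi\zeta')_i^2$. The first term is within $\eta$ of $2$, uniformly in $\zeta'$, with the required probability.

For the second term, multiply the rows of $\Xi$ by independent random signs. This preserves the law of $\Xi$ and multiplies the summands by those signs. Given $\Xi$, the vector $\Xi\zeta$ has at most $m^{Cn}$ sign patterns. Fix $\zeta'$, and let $X$ be the maximum over $\zeta$ of the absolute value of the second term. For $0<\lambda\le\frac14$ and a standard normal $Z$,
$$\mathbb Ee^{\lambda mX/2}\le2m^{Cn}\big(\mathbb E\cosh(\lambda Z^2)\big)^m\le2m^{Cn}e^{C\lambda^2m}.$$
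Markov's inequality with $\lambda=c\eta$ and a $\frac14$-net of $\zeta'$ give the bound. The two consequences follow because the map is continuous and piecewise linear.

(c) On this event, some point $\zeta$ of a $t$-net of the sphere has $\|P_O\Xi\zeta\|\le2Bt$. Bounding the Gaussian density by its maximum, a given point does so with probability at most
$$\big(CBt\sqrt{m/|O|}\big)^{|O|}\le(C'B)^mt^{|O|}.$$
A union bound over the net finishes the proof. ∎

Take independent $N\times N$ Gaussian matrices with $N=O(m)$. A *word* is a product of a bounded number of these matrices and their transposes (the *letters*), interleaved with deterministic coordinate projections. A pairing of the letters is *admissible* if it is non-crossing and matches each letter with its transpose.

**Fact A.3 (Words).** Let $Y$ be a word.

(a) Up to $O(1/m)$ in operator norm, $\mathbb EY$ is a sum over admissible pairings. The term of a pairing is found by repeatedly replacing an innermost pair $GPG^\top$ or $G^\top PG$ by the scalar $\frac2m\operatorname{tr}P$.

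(b) For fixed vectors $u,v$ of bounded norm, $u^\top Yv$ and $\frac1m\operatorname{tr}Y$ are within $m^{-0.49}$ of their means, except with probability smaller than any power of $1/m$.

Part (a) is the usual Wick expansion; see [20, Lecture 22]. In detail, $\mathbb EY$ is diagonal because conjugation by diagonal sign matrices preserves the law of $Y$. A pairing of $2n$ letters leaves at most $n$ free indices in a diagonal entry and carries the weight $(2/m)^n$. It leaves exactly $n$ when the closed index walk traverses a tree, which is the admissible case. For (b), the Gaussian Poincaré inequality gives variance $O(1/m)$, and hypercontractivity of Gaussian polynomials bounds all higher moments.

## B Basic properties of the RNN at initialization

Sections B and C use the setting of Theorem 3.4, and constants may depend on $L,\alpha,\beta$. We multiply all $g_\ell$ and $h_\ell$ by $\sqrt{m/2}$. This replaces $\varepsilon$ by
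$$\kappa:=\varepsilon\sqrt{m/2}\ \to\ \beta/\sqrt{2\alpha}$$
and changes neither the matrices of decoders nor their errors. Put
$$\mu_\ell:=g_\ell(0),\qquad D_\ell:=P_{\{i:\mu_{\ell,i}>0\}},\qquad\Delta_\ell:=g_\ell(x)-\mu_\ell,\qquad\nu_\ell:=h_\ell(x)-h_\ell(0)-D_\ell\Delta_\ell .$$
Then $|\nu_{\ell,i}|\le|\Delta_{\ell,i}|$, and $\nu_{\ell,i}=0$ unless $|\Delta_{\ell,i}|>|\mu_{\ell,i}|$.

Let $J_{\ell,k}:=WD_{\ell-1}\cdots WD_k$ for $k<\ell$, and $J_{\ell,\ell}:=I$. Unrolling the recursion gives
$$\Delta_\ell=\kappa\sum_{k\le\ell}J_{\ell,k}Ax_k+\sum_{k<\ell}J_{\ell,k+1}W\nu_k .\tag{3}$$
Write $\xi_{\ell,i,k}$ for the $i$-th row of $J_{\ell,k}A$, and put $\tau:=m^{-0.45}$.

**Lemma B.1.** W.h.p. $\|M\|\le C$ and the following hold for all indices.

(a) $\big|\frac1m\#\{i:\mu_{\ell,i}\le t\}-\Phi(t)\big|\le\tau$ for all $t$.

(b) All entries of $J_{\ell,k}W$ and $J_{\ell,k}A$ are at most $\tau$ in absolute value.

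(c) $\big|\langle\xi_{\ell,i,k},\xi_{\ell',i',k}\rangle-\frac{2d}m\mathbf 1[(\ell,i)=(\ell',i')]\big|\le\tau$.

*Proof.* Put $\eta=m^{-0.49}$. We prove each bound with $O(\eta)$ in place of $\tau$.

(a) The run on $x=0$ makes $L+1$ queries. By Lemma A.2(b), before rescaling each $\|z_\ell(0)\|$ equals $1+O(\eta)$. Now apply Lemma A.2(a).

(b) After this run, a given column is computed with at most $L$ more queries, each of bounded norm. Its $i$-th entry is therefore at most $C$ times the norm of the $i$-th row of $\Xi$. All these row norms are at most $\eta$, except with probability $e^{-m^c}$. Take a union bound over the columns.

(c) The matrices $J_{\ell,k}$ are independent of $A$ and have bounded norm. By concentration in $A$ (Fact A.3), the inner product equals $\frac{2d}m(J_{\ell,k}J_{\ell',k}^\top)_{ii'}+O(\eta)$.

Condition on $A'$ and apply Fact A.1 to the $L$ queries to $W$ made on $x=0$. This gives
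$$W=\tilde W+(\Xi-\tilde WU)U^\top,\tag{4}$$
where $U$ has $L$ columns and $\tilde W$ is independent of $\Xi$, $U$, $A$ and all $\mu_\ell$. Define $\tilde J$ using $\tilde W$ in place of $W$. Telescoping gives
$$\|e_i^\top(J_{\ell,k}-\tilde J_{\ell,k})\|\le C\sum_{k<n\le\ell}\|e_i^\top\tilde J_{\ell,n}(\Xi-\tilde WU)\| .$$
Each coordinate on the right is made of entries of $\Xi$ and bilinear forms in words that have no admissible pairing. So the right side is $O(\eta)$.

Finally, the word $\tilde J_{\ell,k}\tilde J_{\ell',k}^\top$ has no admissible pairing if $\ell\ne\ell'$. If $\ell=\ell'$ it has only the nested one, whose term is
$$\prod_{n=k}^{\ell-1}\big(\tfrac2m\operatorname{tr}D_n\big)\,I=(1+O(\eta))I .$$
Fact A.3 and a union bound finish the proof. ∎

**Lemma B.2.** W.h.p., for all $x\in\mathcal X$ and all $\ell$, at most $Cm^{2/3}$ neurons have $|\Delta_{\ell,i}|\ge|\mu_{\ell,i}|$, and $\|\Delta_\ell\|_\infty\le\beta\ell+o(1)$.

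*Proof.* The count follows the argument of [18]. Since $\|M\|\le C$, we have $\|\Delta_\ell\|\le C$. So at most $Cm^{2/3}$ entries of $\Delta_\ell$ exceed $m^{-1/3}$ in absolute value. By Lemma B.1(a), at most $Cm^{2/3}$ neurons have $|\mu_{\ell,i}|\le m^{-1/3}$.

Cauchy–Schwarz now gives $\|\nu_k\|_1\le Cm^{1/3}$. By Lemma B.1(b), the second sum in (3) has entries $O(\tau m^{1/3})=o(1)$. By Lemma B.1(c), $\kappa\|\xi_{\ell,i,k}\|=\beta+o(1)$, which bounds the first sum. ∎

**Lemma B.3.** For each $\theta>0$ there is $c>0$ such that w.h.p. the following holds for all mask systems and all sets $R$ of sources. If $r_\ell(R)\le|O_\ell|-\theta m$ for every $\ell\in[L]$, then $s_{\min}(T_R)\ge c$.

*Proof.* Work on the event $\|M\|\le C$, and put $\hat z_\ell(s)=(y_{\ell-1},v_\ell,0)$. We show by induction that $\|\hat z_\ell(s)\|\ge c_\ell\|s\|$ whenever $s$ is supported on members of $R$ that enter by step $\ell$. This holds with $c_1=1$. The case $\ell=L+1$, with $v_{L+1}=0$, is the lemma. Since
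$$\|\hat z_{\ell+1}\|^2=\|P_{O_\ell}M\hat z_\ell\|^2+\|u_\ell\|^2+\|v_{\ell+1}\|^2,$$
it suffices to rule out $\|P_{O_\ell}M\hat z_\ell(s)\|\le t$ for such unit vectors $s$, where $t$ is a small constant.

If this happens, some point $s'$ of a $t$-net has $\hat z_\ell(s')\neq0$ and
$$\|P_{O_\ell}M\hat z_\ell(s')\|\le(Ct/c_\ell)\,\|\hat z_\ell(s')\|.$$
For fixed masks, $R$ and $s'$, this computation makes at most $L$ queries. By Fact A.1 and Lemma A.2(c), the event has probability at most $C^m(Ct/c_\ell)^{|O_\ell|-L}$.

There are at most $C^m$ choices of the masks and $R$, and at most $(3/t)^{r_\ell(R)}$ choices of $s'$. The total probability is at most $C_\ell^m\,t^{\theta m-L}$, with $C_\ell$ independent of $t$. This tends to $0$ for small $t$. ∎

## C The sharp threshold: proofs

Fix a small $\gamma>0$, on which constants may now depend. Define two mask systems by
$$K_\ell^+=\{i:|\mu_{\ell,i}|\le\beta\ell+\gamma\},\qquad K_\ell^-=\{i:\gamma<|\mu_{\ell,i}|\le(1-2\gamma)\beta\ell\},$$
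and $O_\ell^\pm=\{i:\mu_{\ell,i}>0\}\setminus K_\ell^\pm$. Let $T^\pm$ be their lifted networks. By Lemma B.1(a),
$$\tfrac2m\big(|O^\pm_\ell|-r^\pm_\ell\big)\ \to\ f_\ell^\pm=f_\ell+O(\gamma).$$
Note that $f_\ell$ decreases with $\ell$.

### C.1 The norm of the decoder

The next lemma adapts a familiar fact: powers of one Gaussian matrix and products of independent ones have the same limiting singular values.

**Lemma C.1.** If $f_L>0$ and $\gamma$ is small, then in probability
$$\frac1d\|E_j(T^\pm)^\dagger\|_F^2\ \to\ \prod_{\ell=j}^L\frac1{f_\ell^\pm}.$$

*Proof.* Write $T$ for $T^\pm$. By Lemma B.3, the spectrum of $T^\top T$ lies in some interval $[c,C]$ w.h.p. The quantity in question is then $\frac1d\operatorname{tr}E_j(T^\top T)^{-1}E_j^\top$.

*Independent weights.* Let $T'$ have the same masks as $T$, but a fresh Gaussian matrix $[W_\ell,A_\ell]$ at each step. Step $\ell$ then applies an $|O_\ell|\times r_\ell$ Gaussian matrix to the span of the sources. So the spectrum of $T'^\top T'$ also lies in such an interval w.h.p.

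Let $q$ be a coordinate of token $j$. The $q$-th diagonal entry of $(T'^\top T')^{-1}$ is the inverse squared distance from column $q$ to the span of the other columns. When $q$ enters, this distance is $1$. At step $\ell\ge j$, the image of the orthogonal component is independent of the image of the $(r_\ell-1)$-dimensional span. So the squared distance is multiplied by an independent factor $\frac2m\chi^2(|O_\ell|-r_\ell+1)$. New sources enter orthogonally to $\mathbb R^{O_\ell}$ and do not change the distance. Each diagonal entry therefore converges in $L^1$ to the stated product, and so does their average.

*Comparison.* Approximate $1/t$ uniformly by polynomials on an interval containing both spectra. It then suffices to show, for each $n$, that $\frac1d\operatorname{tr}E_j(T^\top T)^nE_j^\top$ changes by $o(1)$ when $T$ is replaced by $T'$.

By (4), replacing $W$ by $\tilde W$ changes $(T^\top T)^n$ by a matrix of bounded rank and norm. This costs $O(1/d)$, and afterwards the weights are independent of the masks.

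Extend $[\tilde W,A]$ to a square Gaussian matrix $G$ by adding rows. The columns of $T$ that enter at step $k$ form the word
$$T_k=P_{O_L}G\cdots P_{O_k}G\,Q_k,$$
where $Q_k$ projects onto the entering coordinates. The trace is a sum of traces of the words
$$T_j^\top\,T_{k_1}T_{k_1}^\top\cdots T_{k_{n-1}}T_{k_{n-1}}^\top\,T_j,$$
each multiplied by the projection onto the token coordinates.

Label each letter by its time step. Read $G^\top$ with label $\ell$ as a move from height $\ell-1$ to height $\ell$, and $G$ with label $\ell$ as the reverse move. Each word above then describes a path. In an admissible pairing, the letters between two partners contain equally many up and down moves. So the partners cross the same level and have the same label.

Hence the admissible pairings for shared weights are exactly those for independent weights. Fact A.3 completes the proof. ∎

### C.2 Inputs that switch a single neuron

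**Lemma C.2.** Let $\gamma$ be small. W.h.p., for each source $q$ of $T^-$ there are a sequence $x^q$ of unit tokens and a source vector $s^q$ with token part $\kappa x^q$ such that
$$h_L(x^q)-h_L(0)=T^-s^q .$$
Moreover, for each $\theta>0$ there is $c>0$ such that w.h.p. all but $\theta m$ singular values of the square matrix $S=[s^q]_q$ are at least $c$.

*Proof.* We first choose targets $t_k\in\mathbb R^d$. If $q$ is coordinate $a$ of token $j$, let $t_j=e_a/2$. If $q=(\ell,i)$ is a neuron, let
$$t_k=-(1-\gamma)\operatorname{sign}(\mu_{\ell,i})\,\frac{\xi_{\ell,i,k}}{\|\xi_{\ell,i,k}\|}\qquad\text{for }k\le\ell .$$
All other $t_k$ are zero. We construct tokens
$$x_k=t_k+\lambda_ke_1+w_k,\qquad\lambda_k\in[0,3],\qquad\|w_k\|=o(1),$$
such that $\nu$ vanishes everywhere except at $q$, when $q$ is a neuron. All estimates are uniform in $q$.

Suppose this has been done before step $k$. By (3),
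$$\Delta_k=\Delta'+\Delta''+\kappa Aw_k .$$
Here $\Delta''$ collects the contributions of $w_1,\dots,w_{k-1}$, so $\|\Delta''\|=o(1)$. The vector $\Delta'$ collects those of the targets, of the multiples of $e_1$, and of at most one bounded entry of $\nu$. By Lemma B.1(b) and (c), every entry of $\Delta'$ is at most $C_1\tau$ in absolute value, for a constant $C_1$ and all $\lambda_k\in[0,3]$. The only exception occurs when $q=(k,i)$, in which case
$$\Delta'_i=-(1-\gamma)\beta k\operatorname{sign}(\mu_{k,i})+o(1).$$

The correction $w_k$ protects the neurons that are close to switching. Let
$$Z=\{i':|\mu_{k,i'}|\le\gamma\},\qquad Z_0=\{i':|\mu_{k,i'}|\le C_1\tau\}.$$
Then $|Z|\le\gamma m\le d/4$ and $|Z_0|\le Cm\tau$. Since $Z$ is independent of $A$, w.h.p. the rows of $A$ indexed by $Z$ have a right inverse of bounded norm. Let $w_k$ be the least-norm solution of
$$\kappa P_ZAw_k=-P_Z\Delta''-P_{Z_0}\Delta' .$$
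The right side has norm $o(1)+O(\tau\sqrt{m\tau})=o(1)$, so $\|w_k\|=o(1)$. Also, $w_k$ is affine in $\lambda_k$. We have $\|x_k\|<1$ at $\lambda_k=0$ and $\|x_k\|>1$ at $\lambda_k=3$. Choose $\lambda_k$ so that $\|x_k\|=1$.

Now $\Delta_k$ is zero on $Z_0$, and its entries on $Z\setminus Z_0$ are at most $C_1\tau$ in absolute value. Outside $Z$ they are $o(1)$, except at $q$. So no neuron other than $q$ changes sign. If $q=(k,i)$, then
$$\nu_{k,i}=|\Delta_{k,i}|-|\mu_{k,i}|\ge\gamma\beta/2 .$$
This completes the construction, and (1) provides $s^q$.

It remains to study $S$. We have $u_\ell=\nu_\ell+P_{K^-_\ell}D_\ell\Delta_\ell$. By (3), $s^q=\Lambda(\kappa x^q,\nu(x^q))$ for a block triangular matrix $\Lambda$ that does not depend on $q$. It has $L+1$ identity blocks on its diagonal, and its other blocks are bounded. So $\Lambda$ and $\Lambda^{-1}$ are bounded. Furthermore,
$$\Lambda^{-1}S=S_0+S_1+S_2,\qquad S_0=\begin{pmatrix}\frac\kappa2I&B\\0&\Gamma\end{pmatrix},$$
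where:

- $B$ has columns of bounded norm, and $\Gamma$ is diagonal with entries at least $\gamma\beta/2$;
- $S_1$ comes from the multiples of $e_1$ and has rank at most $L$;
- $S_2$ comes from the corrections and satisfies $\|S_2\|_F^2=o(m)$.

The block inverse formula gives $\|S_0^{-1}\|_F^2\le Cm$. Hence for any fixed $t>0$, at most $Ct^2m$ singular values of $S_0$ are below $t$. Only $o(m)$ singular values of $S_2$ exceed $t/2$. Taking $t$ small, Weyl's inequalities give the claim. ∎

### C.3 Proof of Theorem 3.4

Given a decoder $(V,\omega)$ for token $j$, put $H:=VT^--E_j$. By Lemma C.2, its error vectors on the inputs $x^q$ are the columns of
$$HS+(Vh_L(0)+\omega)\mathbf 1^\top.\tag{5}$$
The lower bounds below use only these inputs, whose tokens have norm $1$. This will prove the last sentence of the theorem as well.

*Part 1.* By Lemma B.2, the sign conditions for (1) hold on all of $\mathcal X$ for the masks $(O^+,K^+)$. By Lemma B.3, $s_{\min}(T^\pm)\ge c$. So $E_j(T^+)^\dagger$ gives an exact decoder, and Lemma C.1 gives its norm.

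Conversely, let $(V,\omega)$ be exact and fix $\theta>0$. By (5), $HS$ has rank at most $1$. So $H$ has rank at most $\theta m+1$. With $T=T^-$ we have $VTT^\dagger=E_jT^\dagger+HT^\dagger$. The Eckart–Young theorem gives
$$\|V\|_F^2\ \ge\ \|VTT^\dagger\|_F^2\ \ge\ \|E_jT^\dagger\|_F^2-(\theta m+1)\|T^\dagger\|^2 .$$
Apply Lemma C.1, let $\theta\to0$, and then let $\gamma\to0$.

*Part 2.* Choose $\gamma$ with $f_L^-<0$ and use the masks $(O^-,K^-)$. Choose $\theta>0$ so that w.h.p.
$$2\theta m\le\min\{d,\ |O_L|,\ r_L-|O_L|\}.$$
Let $Q$ be a set of $\lfloor2\theta m\rfloor$ coordinates of token $j$. Let $R$ be a set of $|O_L|-\lceil\theta m\rceil$ other sources that enter by step $L$.

By Lemma B.1(a), $|O_\ell|\ge|O_L|-o(m)$ for all $\ell$. So Lemma B.3 gives $s_{\min}(T_R)\ge c$, and the range of $T_R$ has codimension $\lceil\theta m\rceil$ in $\mathbb R^{O_L}$. Hence there is a subspace of $\mathbb R^Q$, of dimension at least $\theta m-2$, that $T_Q$ maps into this range. Each $v$ in this subspace extends linearly to some $s\in\ker T$ with
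$$\|s\|\le C\|v\|\le C\|E_js\|=C\|Hs\| .$$
Thus, whatever $V$ is, $H$ has at least $\theta m-2$ singular values that are at least $1/C$.

By Lemma C.2, all but $\theta m/2$ singular values of $S$ are at least $c$. Intersecting the two corresponding subspaces shows that $HS$ has at least $\theta m/2-2$ singular values that are at least $c/C$. The rank-one term in (5) lowers this count by at most one. So the matrix (5) has squared Frobenius norm at least $c'm$. It has $O(m)$ columns, so one of them has norm bounded below by a positive constant. Since $\kappa$ is bounded, this bounds the error from below.

*Part 3.* Given $x,x'$, let $K_\ell$ be the set of neurons with $|\Delta_{\ell,i}|\ge|\mu_{\ell,i}|$ on $x$ or on $x'$. Let $O_\ell=\{i:\mu_{\ell,i}>0\}\setminus K_\ell$. Lemmas B.1(a) and B.2 give
$$|O_\ell|-r_\ell\ge\big(\tfrac12-\alpha L-o(1)\big)m .$$
Lemma B.3 holds for all mask systems simultaneously, so (1) gives the claim. ∎

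## D Sequences of any length: proofs

In this section we use the original scaling, and $C,c$ are absolute.

### D.1 Proof of Theorem 3.6

Put $\eta=1/(100L)$. The assumption $m\ge CL^4d$ implies
$$m\ge C'L^3\log m\qquad\text{and}\qquad m\ge C'L^3d\,\big(L+\log(m/d)\big),$$
where $C'\to\infty$ as $C\to\infty$. So for any computation with at most $2L+2$ queries, Lemma A.2(a) and (b) fail with probability at most $e^{-cm/L^2}$.

*Movement of the pre-activations.* Fix $x,x'$ and apply Fact A.1 to the two runs together. Lemma A.2(b) gives
$$\|z_\ell(x)-z_\ell(x')\|^2\le(1+\eta)^L\varepsilon^2\|x-x'\|^2 .$$
Except with probability $e^{-t}$, all rows of $\Xi$ have norm at most $C\sqrt{(L+\log m+t)/m}$. On these events,
$$\sqrt m\,\|g_\ell(x)-g_\ell(x')\|_\infty\le C\varepsilon\|x-x'\|\sqrt{L+\log m+t}.\tag{6}$$

Let $\mathcal N_0=\{0\}$ and $k^*:=\lceil C(L+\log(m/d))\rceil$. For $1\le k\le k^*$, let $\mathcal N_k$ be a $2^{-k}\sqrt L$-net of $\mathcal X$ with at most $e^{CkLd}$ points. Apply (6) to each point of $\mathcal N_k$ and its nearest point in $\mathcal N_{k-1}$, with $t$ a large multiple of $k\varrho^2$. The lower bounds on $m$ make the total failure probability $O(m^{-2})$.

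Beyond the last net we use $\|M\|\le C$, which makes $g_\ell$ Lipschitz with constant $C^L\varepsilon$. By the choice of $k^*$, this last link contributes at most $\varepsilon\sqrt{Ld}$ on the scale of (6). Summing along the chain, for all $x\in\mathcal X$ and all $\ell$,
$$\sqrt{m/2}\,\|g_\ell(x)-g_\ell(0)\|_\infty\le\delta:=C\varepsilon\sqrt L\,\varrho .$$

*Part 1.* Let
$$K_\ell=\{i:\sqrt{m/2}\,|g_{\ell,i}(0)|\le\delta\},\qquad O_\ell=\{i:g_{\ell,i}(0)>0\}\setminus K_\ell .$$
The sign conditions for (1) hold on all of $\mathcal X$. The hypothesis on $\varepsilon$ makes $\delta\le\eta$, and Lemma A.2(b) gives $\|z_\ell(0)\|\ge\frac12$. By Lemma A.2(a), $|K_\ell|\le4\eta m$ and $|O_\ell|\ge(\frac12-2\eta)m$. Therefore
$$r_\ell\le Ld+0.04\,m\le|O_\ell| .$$
Lemma 4.1 and (2) give exact decoders.

*Part 2.* Let $c_0$ be a small absolute constant. Since $m\ge CL^8$, we may apply Lemma A.2(a) to the run on $x=0$ with accuracy $c_0/(4L^3)$. The stronger hypothesis on $\varepsilon$ then gives $|K_\ell|\le n:=\lfloor c_0m/L^3\rfloor$.

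Enlarge each $K_\ell$ to exactly $n$ elements by a fixed rule, removing the added neurons from $O_\ell$. Listing each $K_\ell$ in increasing order identifies the source space with the fixed space $\mathbb R^{Ld+Ln}$. For a fixed unit vector $s$ in this space, $Ts$ is computed with $L$ further queries.

A union bound over sets of $n$ rows shows that $\|P_K\Xi\|^2\le\eta$ for all $K$ of size $n$, except with probability $e^{-cm/L^2}$. Apply Lemma A.2(b) at a generic $\zeta$ close to $U^\top z_\ell(0)$. The set of positive entries of $\Xi\zeta$ lies between $O_\ell$ and $O_\ell\cup K_\ell$. So every query $z$ satisfies
$$(1-2\eta)\|z\|^2\le\|P_{O_\ell}Mz\|^2\le(1+\eta)\|z\|^2 .$$
New sources enter orthogonally, so $\big|\|Ts\|^2-1\big|\le0.02$.

For $c_0$ small, a union bound over a $\frac14$-net of $12^{Ld+Ln}$ points gives $\|T^\top T-I\|\le0.04$. The decoders (2), stacked over $j$, therefore have norm at most $\|T^\dagger\|\le2$. ∎

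### D.2 Proof of Theorem 3.7

Let $n_\ell$ be the number of positive entries of $g_\ell(x)$. Each $z_\ell(x)$ with $\ell\ge1$ is nonzero. If $m\ge Ld$, apply Fact A.1 and Lemma A.2(a) with $L+1$ queries. With probability at least $1-e^{-c\delta^2m}$,
$$|n_\ell-m/2|\le\delta m/20\qquad\text{for all }\ell\in[L].$$

*Part 1.* Here $n_\ell\ge(1+\delta/3)Ld>Ld+2L+2$. Suppose that $x'\ne x$ and $h_L(x')=h_L(x)$. Let $\ell$ be the last step at which $w(x'):=z_\ell(x')-z_\ell(x)$ is nonzero. Then $h_\ell(x')=h_\ell(x)$. So $P_OMw(x')=0$, where $O$ is the set of positive entries of $g_\ell(x)$.

Now fix $\ell$, a set $O$ with $|O|>Ld+2L+2$, and an integer $B\ge1$. Consider the event that $\|M\|\le B$ and some $x'$ satisfies
$$\|x'\|\le B,\qquad\|w(x')\|\ge1/B,\qquad P_OMw(x')=0 .$$
Let $t\to0$ with everything else fixed. On this event, one of the $O(t^{-Ld})$ points $x''$ of a $t$-net has $w(x'')\ne0$ and
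$$\|P_OMw(x'')\|\le O(t)\,\|w(x'')\| .$$
The runs on $x$ and $x''$ make at most $2L+2$ queries. By Fact A.1 and Lemma A.2(c), the event has probability $O(t^{|O|-2L-2-Ld})$. The exponent is positive, so the probability is $0$. A countable union over $\ell$, $O$ and $B$ proves part 1.

*Part 2.* Here $n_L<Ld$. This follows from the estimate above if $m\ge Ld$, and is trivial otherwise.

For a fixed activation pattern and $\ell\ge1$, each $g_{\ell,i}(x)$ is a polynomial in $M$. It is a nonzero polynomial, since setting $W=0$ and $A'=0$ leaves $\varepsilon\langle A_i,x_\ell\rangle$. So almost surely none of these pre-activations vanishes, and $h_L$ is affine near $x$. Its linear part has rank at most $n_L<Ld$, so $h_L$ is constant on a segment through $x$. ∎
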